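# A Bicriteria Approximation Algorithm for MLC Segmentation without Narrow Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

In approximated multileaf collimator (MLC) segmentation, an $m\times n$ fluence matrix $A$ is replaced by a nearby matrix $B$ that obeys given entrywise bounds and can be delivered in a given time. We study this problem when narrow fields are forbidden. A field is $w$-wide if it is connected and each open row, and each overlap of consecutive open rows, has at least $w$ bixels. We give a polynomial algorithm that finds a solution with $w$-wide fields whenever one with $(2w-1)$-wide fields exists. It respects the bounds and the delivery time exactly, and the $\ell_1$-distance of $B$ from $A$ is at most 29 times the optimum for $(2w-1)$-wide fields. Unless P = NP, both kinds of loss are necessary. The width $2w-1$ cannot be replaced by any $W$ with $w\le W\le(4w-2)/3$, and no fixed loss in width allows the factor 29 to be replaced by 1. Area behaves differently: for connected fields, maximizing the smallest area is NP-hard to approximate within $(mn)^{1-\varepsilon}$.

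**Keywords:** intensity modulated radiation therapy, multileaf collimator, network flows, approximation algorithms

## 1 Introduction

In step-and-shoot radiation therapy, a multileaf collimator (MLC) forms a sequence of homogeneous fields whose superposition is a prescribed fluence matrix $A$. An exact decomposition can take too long to deliver, and Engel and Kiesel [4] proposed to decompose a nearby matrix instead. For an MLC with the interleaf collision constraint, Kalinowski and Kiesel [8] found the least delivery time that is possible within given bounds on the entries. Kalinowski [7] then showed that the least total change of $A$ for a given delivery time can be computed from a minimum cost flow.

The paper [7] ends with a second reason for approximating. The dose delivered by a small or narrow field is not what the linear model predicts, so one would like to spend the permitted change of $A$ on getting rid of such fields. The algorithm of [7] has no control over them, and the matter was left for further study.

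Kiesel and Gauer [10] turned this requirement into explicit constraints. Among them are connectedness, a minimum opening in each row, a minimum overlap of consecutive rows and a minimum height. Their algorithms for the resulting problem are heuristic. The minimum opening alone, introduced in [9], does not couple the rows, and Engelbeen, Fiorini and Kiesel [5] minimized the total change under it by network flows. For an arbitrary list of permitted fields they gave a rounding algorithm. With $d=mn$, it may exceed the entrywise bounds by $O(\sqrt{d\log d})$ and the optimal total change by $O(d\sqrt{d\log d})$. Connected fields have also been treated by column generation with real coefficients [12] and by mixed integer programming [11]. The related problem of cutting a polygon into few monotone pieces has been solved by flow methods [14]. We know of no earlier polynomial algorithm that enforces connectedness and row overlap, keeps the bounds and the delivery time, and has a multiplicative guarantee for the total change.

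Our main result is such an algorithm. It produces connected fields of width at least $w$, measured in the direction of leaf motion. Its total change is at most 29 times the optimum for width $2w-1$. For $w=1$, that is, for connected fields, no width is lost. We also prove that, unless P = NP, some loss in total change is unavoidable, and so is some loss in width when $w\ge2$. Finally, no comparable guarantee exists for the area or the height of connected fields. In this sense the question from [7] has a positive answer for narrow fields and a negative one for small fields.

Section 2 defines the problem. In Section 3 we develop the algorithm, whose core is a rounding theorem for a linear relaxation. Section 4 contains the hardness results, and Section 5 lists what remains open.

## 2 Problem formulation

We write $[k]=\{1,\dots,k\}$ and $[k,l]=\{k,\dots,l\}$. An instance consists of integer $m\times n$ matrices $\underline A$, $A$, $\overline A$ with $0\le\underline a_{ij}\le a_{ij}\le\overline a_{ij}$, an integer delivery time $c\ge0$ and a width $w\in[n]$. The positions $(i,j)$ are called *bixels*.

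**Definition 1 (Wide shape).** Let $S$ be a binary $m\times n$ matrix in which every set $J_i=\{j:s_{ij}=1\}$ is an interval. Row $i$ is *open* if $J_i\neq\emptyset$. We call $S$ a *$w$-wide shape* if the open rows form a nonempty interval $[i_1,i_2]$ and
$$|J_i|\ge w\quad(i\in[i_1,i_2]),\qquad |J_i\cap J_{i+1}|\ge w\quad(i\in[i_1,i_2-1]).$$

These are the connected shapes satisfying the minimum separation and row overlap constraint of [10]. They also satisfy the interleaf collision constraint of [7], because each closed leaf pair can be parked at the left end of the nearest open row.

**Definition 2 (Plan).** A *$w$-plan* is a sum $B=\sum_t u_tS^{(t)}$ of $w$-wide shapes with positive integer coefficients such that $\sum_tu_t\le c$ and $\underline A\le B\le\overline A$. Its *total change* is $TC(B)=\sum_{i,j}|b_{ij}-a_{ij}|$.

We consider the problem **Approx-MinTC** of [7] for this class of shapes.

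**Wide-MinTC.** Find a $w$-plan with minimal total change.

The optimal value is denoted by $OPT_w$, with $OPT_w=\infty$ if there is no $w$-plan.

**Example 1.** Let $A=\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix}$, with all lower bounds 0 and all upper bounds 1. This matrix is itself a connected shape, but its rows overlap in only one column. For $c=1$ we have $OPT_1=0$ and $OPT_2=1$. For $c=2$ the rows can be delivered separately, so $OPT_2=0$.

## 3 An approximate solution of the problem Wide-MinTC

### The linear relaxation

Append columns with $\underline a_{ij}=a_{ij}=\overline a_{ij}=0$, at least $w$ on each side, so that the new number of columns is $n=Nw$. The sets $K_k=[(k-1)w+1,kw]$, $k\in[N]$, are called *blocks*. Every interval of at least $2w-1$ columns contains a block.

As in [2], we view a shape as a path through the rows. Here it will enter and leave each open row through a block. We combine this with cumulative variables like those of [7]. Among the shapes that are open in row $i$, counted with their coefficients,

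- $L_{ij}$ counts those with $\min J_i\le j$, and $R_{ij}$ those with $\max J_i<j$;
- $P_{ik}$ counts those that enter through one of $K_1,\dots,K_k$, and $Q_{ik}$ those that leave through one of these blocks;
- $f_{ik}$ counts those that continue to row $i+1$ through $K_k$.

With $P_{i0}=Q_{i0}=f_{0k}=f_{mk}=0$, we impose for $i\in[m]$ and $k\in[N]$
$$L_{ij}\le L_{i,j+1},\qquad R_{ij}\le R_{i,j+1}\qquad(j\in[n-1]),\tag{1}$$
$$R_{ij}\le\min\{P_{i,k-1},Q_{i,k-1}\},\qquad\max\{P_{ik},Q_{ik}\}\le L_{ij}\qquad(j\in K_k),\tag{2}$$
$$0\le f_{i-1,k}\le P_{ik}-P_{i,k-1},\qquad0\le f_{ik}\le Q_{ik}-Q_{i,k-1},\tag{3}$$
$$\sum_iP_{iN}-\sum_{i,k}f_{ik}\le c,\tag{4}$$
$$\underline a_{ij}\le L_{ij}-R_{ij}\le\overline a_{ij}\qquad(j\in[n]).\tag{5}$$
The *fluence* of a solution is $b_{ij}=L_{ij}-R_{ij}$. It vanishes on the two outer blocks, so (2) and (3) give
$$L_{ij}=R_{ij}=0\quad(j\in K_1),\qquad L_{ij}=R_{ij}=P_{iN}=Q_{iN}\quad(j\in K_N).\tag{6}$$

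**Lemma 1.** *Every $(2w-1)$-plan $B$ gives a solution of (1)–(5) with fluence $B$. From an integer solution with fluence $B$, a $w$-plan for $B$ can be constructed in polynomial time.*

*Proof.* For a $(2w-1)$-wide shape choose a block in each overlap $J_i\cap J_{i+1}$ of open rows. Use it to leave row $i$ and to enter row $i+1$. Choose any block in $J_{i_1}$ to enter the first open row, and any block in $J_{i_2}$ to leave the last. The resulting counts satisfy (1)–(3) and (5), and each shape contributes its coefficient to the left side of (4).

Conversely, take an integer solution. For $t\in[P_{iN}]$ form the interval $J_i^t=\{j:R_{ij}<t\le L_{ij}\}$. Exactly $b_{ij}$ of these intervals contain $j$. Let $J_i^t$ be entered through the block $K_k$ with $P_{i,k-1}<t\le P_{ik}$, and left through the block defined in the same way by $Q$. By (2), both blocks lie in $J_i^t$.

By (3), we can match $f_{ik}$ intervals of row $i$ that are left through $K_k$ with intervals of row $i+1$ that are entered through $K_k$. The resulting chains are $w$-wide shapes, and their number is the left side of (4). In each row only $O(n)$ different triples of an interval and its two blocks occur. So the chains and their multiplicities can be obtained by decomposing an integer flow in an acyclic network of size $O(mn)$ into paths. ∎

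Now fix a rational solution of (1)–(5), and let $\delta_{ij}$ be the distance from $b_{ij}$ to the nearest integer. We want to round every $b_{ij}$ up or down. An error below one unit per bixel is not enough for a multiplicative guarantee: entries with small $\delta_{ij}$ must rarely go to the more distant integer.

We proceed in three steps. First we replace the two sequences $L,R$ of each row by one sequence $Z$. Then we round $P,Q,Z,f$ by means of a circulation. Finally we recover integer sequences $L',R'$.

### One sequence in place of two

Fix a row and omit its index. Put
$$\mu_k=\min\{P_{k-1},Q_{k-1}\},\qquad\nu_k=\max\{P_k,Q_k\}.$$
For each integer $y$ strictly between $b_j$ and $b_{j+1}$ we insert an auxiliary column of fluence $y$ between columns $j$ and $j+1$, in monotone order.

- If $b_j<b_{j+1}$, it has $(R,L)=(R_j,R_j+y)$ and joins the block of $j$.
- If $b_j>b_{j+1}$, it has $(R,L)=(L_{j+1}-y,L_{j+1})$ and joins the block of $j+1$.

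This preserves (1) and (2). Renumber the columns consecutively, and let $\ell_k$ be the last column of block $k$. Either $\ell_k$ is the original column $kw$, or $\delta_{\ell_k}=0$.

A *stretch* consists of two successive columns of integer fluence, its *ends*, and all columns between them. For each stretch fix an integer $h\ge1$ such that $h-1\le b_j\le h$ on it. The auxiliary columns ensure that $h$ exists. Within the stretch put $\lambda_j=L_j-h$. Call $j$ *low* if $b_j\le h-\frac12$ and *high* otherwise. Then
$$R_j-\lambda_j=1-\delta_j\quad(j\text{ low}),\qquad R_j-\lambda_j=\delta_j\quad(j\text{ high}).\tag{7}$$

We give each column of the stretch a value $Z_j$ and a label $\sigma_j$. High columns get label 1, and low columns get label 0 or 2. The ends are processed first. They get $Z_j=R_j$, and a low end gets label 0. Thus adjacent stretches agree on the value of their common end, though possibly not on its label.

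The other columns are processed in order of nondecreasing $\delta_j$. At any moment, two processed columns $u<v$ with no processed column between them are *neighbours*. They form a *descent* if $\sigma_u>\sigma_v$. A descent contains a low column, and its *anchor* is the low member that was processed first. A column $j$ between the neighbours $u$ and $v$ is processed as follows.

- **Lower step.** If $\sigma_v=2$, or $(u,v)$ is a descent with anchor $v$, put $Z_j=\max\{\lambda_j,Z_u\}$. If $j$ is low, put $\sigma_j=2$.
- **Upper step.** Otherwise put $Z_j=\min\{R_j,Z_v\}$. If $j$ is low, put $\sigma_j=0$.

**Lemma 2.** *In every stretch the following statements hold.*

*(i) $Z$ is nondecreasing, and $\lambda_j\le Z_j\le R_j$.*

*(ii) If $\sigma_j\le1$ then $Z_j\ge R_j-\delta_j$. If $\sigma_j\ge1$ then $Z_j\le\lambda_j+\delta_j$.*

*(iii) If $g<j$ and $\sigma_g>\sigma_j$, then $Z_e-Z_{e-1}\ge1-3\max\{\delta_g,\delta_j\}$ for some $e\in[g+1,j]$.*

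*Proof.* (i) Both $\lambda$ and $R$ are nondecreasing. By induction, $\max\{\lambda_j,Z_u\}\le\min\{R_j,Z_v\}$ in every step, and $Z_j$ is one of these two numbers.

(ii) For ends this is clear, and for high columns it follows from (i) and (7). We claim that neighbours $u<v$ never have the labels $(\sigma_u,\sigma_v)=(0,2)$. This holds initially. As long as it holds, a lower step has $\sigma_u\ge1$ and an upper step has $\sigma_v\le1$, so neither step creates such a pair.

Now let $j$ be low. By induction, a lower step gives
$$Z_j-\lambda_j\le\max\{0,Z_u-\lambda_u\}\le\delta_u\le\delta_j,$$
and an upper step gives
$$R_j-Z_j\le\max\{0,R_v-Z_v\}\le\delta_v\le\delta_j.$$

(iii) Put $\delta=\max\{\delta_g,\delta_j\}$. Just after the later of $g,j$ has been processed, there is a descent $(u,v)$ in $[g,j]$, and $\delta_u,\delta_v\le\delta$.

Suppose its anchor is $v$, so $\sigma_v=0$. The next column to become the left neighbour of $v$ is processed by a lower step. It again forms a descent with anchor $v$, and the same holds for all later left neighbours of $v$. Hence, by (ii) and (7),
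$$Z_{v-1}\le\max\{\lambda_v,Z_u\}\le\lambda_v+\delta,\qquad Z_v\ge R_v-\delta_v\ge\lambda_v+1-2\delta,$$
and we take $e=v$.

Suppose the anchor is $u$, so $\sigma_u=2$. Every later right neighbour of $u$ is processed by an upper step and again forms a descent with anchor $u$. Hence
$$Z_{u+1}\ge\min\{R_u,Z_v\}\ge R_u-\delta,\qquad Z_u\le\lambda_u+\delta_u\le R_u-1+2\delta,$$
and we take $e=u+1$. ∎

**Example 2.** Take a stretch with $h=1$, $b=(1,\,0.1,\,0.8,\,0.3,\,0)$ and $R=(0,\,0.9,\,0.9,\,1.4,\,1.7)$. If the increments of $R$ were rounded separately, all could become 0, although the fluence has to fall from 1 to 0. Our construction gives $\sigma=(1,2,1,2,0)$ and $Z=(0,\,0,\,0.7,\,0.7,\,1.7)$. The indispensable unit is now concentrated in one increment, where rounding cannot destroy it.

### Rounding a circulation

Carry out this construction in every row. Let $Y_{ik}$ be the value $Z_{\ell_k}$ in row $i$, and put $Y_{i0}=0$. Consider the network with nodes $s$, $t$ and $(i,k,r)\in[m]\times[N]\times[4]$, and with the following arcs and flow values.

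| Arc | Flow |
|---|---|
| $s\to(i,k,2)$ | $P_{ik}-P_{i,k-1}-f_{i-1,k}$ |
| $(i,k,1)\to(i,k,2)$ | $P_{i,k-1}-Y_{ik}$ |
| $(i,k,2)\to(i,k+1,1)$, $k<N$ | $P_{ik}-Y_{ik}$ |
| $(i,k,1)\to(i,k,3)$ | $Y_{ik}-Y_{i,k-1}$ |
| $(i,k,4)\to(i,k,3)$ | $Q_{i,k-1}-Y_{ik}$ |
| $(i,k+1,3)\to(i,k,4)$, $k<N$ | $Q_{ik}-Y_{ik}$ |
| $(i,k,4)\to(i+1,k,2)$, $i<m$ | $f_{ik}$ |
| $(i,k,4)\to t$ | $Q_{ik}-Q_{i,k-1}-f_{ik}$ |
| $t\to s$ | left side of (4) |

The values are nonnegative by (2), (3) and Lemma 2(i). Flow is conserved at every node, where for $k=N$ we use $Y_{iN}=P_{iN}=Q_{iN}$, which follows from (6). Conversely, every circulation in this network has the displayed form. One reads off $f$ and the increments of $P,Q,Y$, and conservation gives the remaining values by induction on $k$.

By the integrality of flow polytopes [1], our circulation is a convex combination of integer circulations in which each arc value is rounded up or down. Such a combination with polynomially many terms can be found in polynomial time. Choose a term at random according to its weight, and denote it by $P',Q',Y',f'$. It satisfies (3) and (4), and every arc has its original value as expectation.

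Fix a row again, and define $\mu'_k,\nu'_k$ from $P',Q'$. A random rounding of $x$ with expectation $x$ can be written as $\lfloor x+\theta\rfloor$ with $\theta$ uniform on $[0,1)$. To see this, choose $\theta$ uniformly among the numbers that give the observed outcome. Represent each of
$$P'_k-Y'_k,\qquad Q'_k-Y'_k,\qquad Y'_{k-1}-Y'_k$$
in this way, and let $\theta_k$ be the largest of the three uniform variables. Whatever their joint distribution, $\theta_k$ lies in a given set of measure $\eta$ with probability at most $3\eta$. Define
$$\rho_k(x)=Y'_k+\lfloor x-Y_k+\theta_k\rfloor,\qquad Z'_j=\rho_k(Z_j)\quad(j\text{ in block }k).$$
By the choice of $\theta_k$,
$$Z'_{\ell_k}=Y'_k,\qquad Y'_{k-1}\le\rho_k(Y_{k-1}),\qquad\nu'_k\le\rho_k(\nu_k).\tag{8}$$

**Lemma 3.** *Let $d$ be an integer, let $\eta\ge0$, and let $j$ be a column of block $k$.*

*(i) If $j>1$ and $Z_j-Z_{j-1}\ge d-\eta$, then $\Pr[Z'_j-Z'_{j-1}<d]\le3\eta$.*

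*(ii) If $Z_j-\nu_k\ge d-\eta$, then $\Pr[Z'_j-\nu'_k<d]\le3\eta$.*

*(iii) If $\mu_k-Y_k\ge d-\eta$, then $\Pr[\mu'_k-Y'_k<d]\le2\eta$.*

*Proof.* If $x-y\ge d-\eta$, then $\rho_k(x)\ge d+\rho_k(y-\eta)$. Moreover $\rho_k(y-\eta)=\rho_k(y)$ unless $\theta_k$ lies in a fixed set of measure at most $\eta$. Together with (8), this gives (i) and (ii). For (iii), each of the arc values $P'_{k-1}-Y'_k$ and $Q'_{k-1}-Y'_k$ is less than $d$ with probability at most $\eta$. ∎

We have $Z_j\ge L_j-\lceil b_j\rceil\ge\nu_k-\lceil b_j\rceil$ and $Y_k\le\mu_k$. So Lemma 3 with $\eta=0$ shows that, with probability one,
$$Z'\text{ is nondecreasing},\qquad\nu'_k-\lceil b_j\rceil\le Z'_j\le Y'_k\le\mu'_k\quad(j\text{ in block }k).\tag{9}$$
Lemmas 2(iii) and 3(i) show that in every stretch
$$\Pr[Z'_g=Z'_j]\le9\max\{\delta_g,\delta_j\}\qquad\text{if }g<j\text{ and }\sigma_g>\sigma_j.\tag{10}$$
From now on we disregard events of probability zero.

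### Recovering the leaf positions

In a stretch we encode both unknown sequences by one nondecreasing integer sequence $X$, putting
$$R'_j=\lfloor X_j/2\rfloor,\qquad L'_j=\lceil X_j/2\rceil+h-1.$$
Then $L'$ and $R'$ are nondecreasing. The fluence $b'_j=L'_j-R'_j$ is $h-1$ for even $X_j$ and $h$ for odd $X_j$. For $j$ in block $k$, constraint (2) becomes $D_j\le X_j\le U_j$, where
$$D_j=2(\nu'_k-h)+1,\qquad U_j=2\mu'_k+1.$$
The sequences $D$ and $U$ are nondecreasing, and by (9),
$$D_j\le2Z'_j+1\le U_j.\tag{11}$$
The *target* of column $j$ is $T_j=2Z'_j+\sigma_j$. If $X_j=T_j$, then $b'_j$ is an integer nearest to $b_j$.

At both ends put $X_j=T_j$. This means $R'_j=Z'_j$ and $L'_j=Z'_j+b_j$. So adjacent stretches agree, and (2) holds at the ends by (9). The left end does not get a larger value than the right end. This could only happen if their labels were 1 and 0 and their values of $Z'$ were equal, and (10) excludes that.

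Process the other columns in the same order as before. For $j$ between the neighbours $u$ and $v$, let $X_j$ be the integer nearest to $T_j$ in the interval
$$\big[\max\{D_j,X_u\},\ \min\{U_j,X_v\}\big].$$
This interval is nonempty, because $D_j\le U_j$, $X_u\le X_v$, $X_u\le U_u\le U_j$ and $D_j\le D_v\le X_v$. After deleting the auxiliary columns we have an integer solution of (1)–(4) with $b'_j\in\{\lfloor b_j\rfloor,\lceil b_j\rceil\}$. Hence (5) holds as well.

It remains to estimate $\Pr[X_j\ne T_j]$ for a column $j$ of block $k$ that is not an end. We have $X_j\le\max\{T_j,D_j,X_u\}$. By induction, $X_j$ is therefore at most the maximum of $T_j$, $D_j$ and the targets of the previously processed columns to its left. The symmetric lower bound also holds. So $X_j\ne T_j$ implies one of the following four events.

1. *$T_g>T_j$ for some $g<j$ processed before $j$.* Labels differ by at most 2, so this requires $\sigma_g>\sigma_j$ and $Z'_g=Z'_j$. By monotonicity, $Z'_g=Z'_j$ then also holds for the largest previously processed $g<j$ with $\sigma_g>\sigma_j$. That column does not depend on the random choices, and $\delta_g\le\delta_j$. By (10), the probability is at most $9\delta_j$.

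2. *$T_g<T_j$ for some $g>j$ processed before $j$.* In the same way, this requires $\sigma_j>\sigma_g$ and has probability at most $9\delta_j$.

3. *$D_j>T_j$.* By (11), this requires $\sigma_j=0$ and $Z'_j-\nu'_k<1-h$. By Lemma 2(ii),
$$Z_j-\nu_k\ge R_j-\delta_j-L_j=1-h-2\delta_j.$$
So the probability is at most $6\delta_j$, by Lemma 3(ii).

4. *$U_j<T_j$.* Write $\ell=\ell_k$. By (9), this event requires $\sigma_j=2$ and $Z'_j=Z'_\ell=\mu'_k$. If $\ell$ belongs to the stretch and $\sigma_\ell=2$, then
$$\mu_k-Y_k\ge R_\ell-\lambda_\ell-\delta_\ell=1-2\delta_\ell,$$
and Lemma 3(iii) bounds the probability by $4\delta_\ell$. Otherwise let $g$ be the smaller of $\ell$ and the right end of the stretch. Then $g>j$, $\sigma_g\le1$ and $\delta_g\le\delta_\ell$, and the event implies $Z'_j=Z'_g$. By (10), the probability is at most $9\delta_j+9\delta_\ell$.

Only events 1 and 3 are possible for $\sigma_j=0$, only 1 and 2 for $\sigma_j=1$, and only 2 and 4 for $\sigma_j=2$. In every case
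$$\Pr[X_j\ne T_j]\le18\delta_j+9\delta_{\ell_k}.$$
Since $\mathbb E|b'_j-b_j|\le\delta_j+\Pr[X_j\ne T_j]$, we obtain the rounding theorem, stated in the original numbering of the columns.

**Theorem 1.** *For every rational solution of (1)–(5) with fluence $B$ there is a random integer solution whose fluence $B'$ satisfies*
$$b'_{ij}\in\{\lfloor b_{ij}\rfloor,\lceil b_{ij}\rceil\},\qquad\mathbb E|b'_{ij}-b_{ij}|\le19\delta_{ij}+9\delta_{i,kw}\qquad(j\in K_k).$$

### The algorithm

Solve the linear program that minimizes
$$F(B)=20\sum_{i,j}|b_{ij}-a_{ij}|+9w\sum_{i,k}|b_{i,kw}-a_{i,kw}|$$
subject to (1)–(5). If it is infeasible, Lemma 1 shows that there is no $(2w-1)$-plan. Otherwise apply Theorem 1 to an optimal solution. As $A$ is integral, $\delta_{ij}\le|b_{ij}-a_{ij}|$, and therefore $\mathbb E\,TC(B')\le F(B)$.

An integer solution with $TC(B')\le F(B)$ can be found deterministically in polynomial time. To compute $Y$, only the first and the last auxiliary column between two original columns are needed. For each of the polynomially many integer circulations, we then minimize the total change over $L',R'$ subject to (1), (2) and
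$$\lfloor b_{ij}\rfloor\le L'_{ij}-R'_{ij}\le\lceil b_{ij}\rceil.$$
These are bounds and difference constraints with integer data, and the objective is linear on their solution set. So each such program that is feasible has an integer optimum. The best of these optima is at most $\mathbb E\,TC(B')$, and Lemma 1 converts it into a $w$-plan.

Finally, as in the shifting technique of [6], we run this procedure with $w,w+1,\dots,2w-1$ zero columns appended on the left, and keep the best plan. Each original column is the last one of its block in exactly one of these $w$ runs. For an optimal $(2w-1)$-plan $B^*$, the average of $F(B^*)$ over the runs is therefore $29\,TC(B^*)$. By Lemma 1, $B^*$ is feasible in every run. This proves our main result.

**Theorem 2.** *There is a deterministic polynomial algorithm that, given $\underline A,A,\overline A,c,w$, either correctly reports that no $(2w-1)$-plan exists or returns a $w$-plan $B$ with*
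$$TC(B)\le29\,OPT_{2w-1}.$$

For $w=1$ the two widths coincide, and a binary search on $c$ gives the first part of the following statement.

**Corollary 1.** *For connected shapes, the minimal delivery time of a matrix within given bounds can be computed in polynomial time. For a given delivery time, the minimal total change can be approximated within a factor of 29 in polynomial time.*

## 4 Hardness results

We now show that neither loss in Theorem 2 can be removed, and that width cannot be replaced by area or height.

**Theorem 3.** *In each of the following cases it is NP-hard to distinguish between the two alternatives, even if $\underline A$, $A$ and $\overline A$ are binary.*

*(a) For fixed integers $w\le W\le(4w-2)/3$: there is a $W$-plan, or there is no $w$-plan.*

*(b) For a fixed integer $W\ge1$ and a given number $\tau$: $OPT_W\le\tau$, or $OPT_1>\tau$.*

*(c) For fixed $\varepsilon\in(0,1)$: there is a 1-plan in which every shape has at least $(mn)^{1-\varepsilon}$ open rows, or every 1-plan contains a shape with at most 3 open rows and at most 9 open bixels.*

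*Proof.* Satisfiability is NP-complete for formulas with a planar variable–clause incidence graph in which each clause has two or three literals and each variable occurs twice positively and once negatively [3]. The three reductions from this problem share one layout and differ in the gadget used for a variable. In (c) we put $W=1$.

A bixel is *blocked* if $\overline a=0$, *forced* if $\underline a=\overline a=1$, and *free* if $\underline a=a=0$ and $\overline a=1$. All bixels not mentioned below are blocked. The shapes of a plan are pairwise disjoint, and its total change is the number of free bixels it uses.

**The layout.** Take a planar orthogonal grid drawing of the incidence graph of polynomial size [13], and replace the vertices by small boxes. By leading edges around the boxes, make the edges of a clause enter from above. Likewise make the three edges of a variable leave downwards, with the negative edge in the position required by the gadget.

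A horizontal segment of an edge is a *cup* if both adjacent vertical segments lie above it, and a *cap* if both lie below it. Replace every other horizontal segment, within a small neighbourhood, by a cup and a cap joined by a short vertical segment. Each edge, followed from its variable to its clause, now has a possibly empty sequence cup, cap, …, cup, cap of horizontal segments.

Narrow and shift the variable boxes so that the vertical strip through each of them meets no other variable box and no vertical segment except its own three. We can then stretch the drawing horizontally to fit the gadgets, without affecting its height. After stretching in both directions, each vertical segment becomes a *channel* of free bixels, $W$ columns wide. Each cup, cap and clause becomes a *bar*, that is, an interval of forced bixels in one row that spans its channels. Parts that are not incident are separated by blocked bixels. The three channels directly below a gadget are its *exits*.

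A *source* is a maximal interval of unblocked bixels in a row that contains a forced bixel and has no unblocked bixel directly above it. The sources are the caps and certain intervals in the gadgets. Each source must contain the first open row of some shape. We let $c$ be the number of sources, so exactly one shape starts in each source and there are no other shapes. A shape that reaches a cup or a clause ends there.

In any 1-plan, each clause bar is reached through the last channel of some edge. If this edge has a cap, the shape in question starts in its last cap. The preceding cup must then be reached through its other channel. Continuing backwards, we see that the exit at the start of this edge is used. Call a gadget *inconsistent* if its negative exit and a positive exit are both used. If no gadget is inconsistent, the used exits define a satisfying assignment. Thus

(∗) *for an unsatisfiable formula, every 1-plan has an inconsistent gadget.*

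Each gadget will have a *true* state that uses both positive exits and a *false* state that uses the negative exit. In both states its forced bixels are covered by $W$-wide shapes, one from each of its sources. Given a satisfying assignment, put the gadgets in the corresponding states and let the leaving shapes fill their exits. Choose for each clause the edge of one true literal.

On a chosen edge, the shape from the gadget also fills the bar below the exit. Each cap forms a shape with the next channel and the next bar. On every other edge, each cap forms a shape with the preceding channel and the preceding cup. This gives a $W$-plan.

**Gadget for (a).** Row 1 contains the forced sources $[0,W-1]$ and $[W+1,2W]$. The free intervals of rows 2, 3 and 4 are $[0,2W]$, $[1,2W]$ and $[-W,3W+1]$. With $q=\lfloor W/2\rfloor$, the negative exit occupies the columns $[q+1,q+W]$. The positive exits occupy $[-W,-1]$ and $[2W+2,3W+1]$.

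In the true state the left shape uses $[0,W]$, $[1,W]$ and $[-W,W]$ in rows 2 to 4, and the right shape uses the rest of these rows. In the false state the left shape fills rows 2 to 4, and the right shape is just its source.

Suppose a $w$-plan uses the left and the middle exit. The two shapes have disjoint intervals in row 4. The left interval contains $w$ columns of $[1,2W]$, because of the overlap with row 3. The other interval contains $w$ columns of the middle exit, all of them further right. Hence $2w\le q+W$. If the middle and the right exit are used, we get $2w\le2W-q$ in the same way. Both right sides are at most $\lceil3W/2\rceil\le2w-1$, a contradiction. So no gadget of a $w$-plan is inconsistent, and (∗) proves (a).

**Gadget for (b).** For a parameter $M$ put $x=2W+1$, $z=x+M+1$, $y=z+M$ and
$$I_1=[1,W],\quad I_2=[W+2,x],\quad I_3=[y+1,y+W],\quad I_4=[y+W+2,y+x].$$
Row 1 contains the forced sources $[1,x]$ and $[y+1,y+x]$. In rows 2 and 3 the intervals $I_1,\dots,I_4$ are free. In row 3, bixel $z$ is forced, and the other $2M$ bixels of $[x+1,y]$ are free. We call these $2M$ bixels *expensive*. The negative exit lies below $I_1$, and the positive exits lie below $I_2$ and $I_4$.

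In the true state the left shape runs through $I_2$ and uses $[W+2,z]$ in row 3, while the right shape runs through $I_4$. In the false state the left shape runs through $I_1$, while the right shape runs through $I_3$ and ends with $[z,y+W]$ in row 3. Each state uses exactly $M$ expensive bixels.

In any 1-plan, the shape containing $z$ passes through $I_2$ or $I_3$ in row 2, so it uses at least $M$ expensive bixels. In an inconsistent gadget the left shape runs through $I_1$. The right shape must then pass through $I_3$, contain $z$ and leave below $I_2$, so it uses all $2M$.

Let $p$ be the number of variables and $G$ the number of free bixels in the matrix that are not expensive. Since bars are forced, $G$ does not depend on $M$. Put $M=G+1$ and $\tau=pM+G$. A satisfiable formula gives $OPT_W\le\tau$. By (∗), an unsatisfiable one gives $OPT_1\ge(p+1)M>\tau$.

**Gadget for (c).** For a parameter $H$, make all channels at least $H$ rows long. In row 0 of the gadget, the interval $[-5,3]$ is free. Columns $-4$ and $2$ are forced in rows $-H,\dots,-1$, and column 0 is forced in row $-1$. This gives three sources. In row 1 the interval $I=[-1,1]$ is forced, with blocked bixels below it. The exits start in row 1. The positive ones are in columns $-5$ and $-3$, and the negative one is in column 3.

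In the true state the three shapes use $[-5,-4]$, $[-3,0]$ and $[1,2]$ in row 0, and the third one fills $I$. In the false state the first two use $[-4,-1]$ and $[0,3]$, the first one fills $I$, and the third one ends in row $-1$. For a satisfiable formula, every shape of the resulting plan has at least $H$ open rows.

In an inconsistent gadget, one shape takes a positive exit, one fills $I$ and one takes the negative exit. Their intervals in row 0 are disjoint and occur in this order. Hence $I$ is filled by the shape from the middle source. Its interval in row 0 lies in $[-3,1]$, so it has 3 open rows and at most $1+5+3=9$ bixels.

Finally, $mn\le Hr$ for an integer $r$ that is polynomial in the size of the formula and independent of $H$. Choosing $H=r^{\lceil1/\varepsilon\rceil}$ gives $H\ge(mn)^{1-\varepsilon}$, and (∗) proves (c). ∎

## 5 Summary and discussion

Narrow fields can be excluded from approximated MLC segmentation in polynomial time, with no violation of the bounds or the delivery time. The price is a factor below 2 in the width and a constant factor in the total change. Unless P = NP, no such compromise is available for the area or height of connected fields, which includes the minimum height constraint of [10].

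Our results do not cover the leaf overtravel and vertical gap constraints of [10], and we have not tested the algorithm on clinical data. Two quantitative questions remain.

1. What is the least width that can replace $2w-1$ in Theorem 2? For $w=2$, Theorem 3(a) shows that $2w-1=3$ is best possible unless P = NP. For large $w$ the optimal ratio lies between $4/3$ and $2$.
2. How far can the factor 29 be reduced? We have not optimized it. Theorem 3(b) excludes the factor 1, but it does not exclude an approximation scheme.
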